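# Least Order of Linear Trackers for Nash Equilibrium Seeking in Nonlinear Uncertain Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a linear time-invariant tracker needs to drive $N$ uncertain lower-triangular agents semi-globally to a Nash equilibrium (NE) computed by a separate reference generator. The agents are minimum phase and have relative degree $r\ge2$. The steady states of their intermediate states contain $n_1,\dots,n_{r-1}$ modes and that of their input contains $n_r$ modes, the modes being common to all agents. The design of Li and Tang uses $N(n_1+\dots+n_r)$ tracker states. We prove that the worst-case least order is exactly $N\max_s n_s$ for trackers that do not communicate. It is exactly $(N-1)n_r+\max_s n_s$ for trackers that communicate over a graph in which some node is adjacent to all others. On any other connected graph, at most $(r-1)(N-2)$ further states suffice. The lower bounds hold for quadratic agents started in the unit cube, and the second holds even for centralized trackers. We also construct agents with zero steady-state input for which one nonpolynomial intermediate steady state rules out every linear time-invariant tracker.

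## I. INTRODUCTION

In distributed NE seeking, each player adjusts its strategy using its own cost and messages from its neighbors. Gradient play solves the problem for strongly monotone games played by integrators [2], and it has been extended to multi-integrators with disturbances [3]. For more complex agents, it is convenient to let a reference generator compute the NE and a tracker steer the physical outputs to it.

Li and Tang [1] took this approach for uncertain lower-triangular agents, and showed that a *linear* tracker works semi-globally. As in [4], [5], their tracker contains internal models. Each agent has one for its input and one for each intermediate state, so all these signals are assumed to have polynomial steady states.

The necessary conditions known to us concern only the steady-state input. The internal model principle [6] requires one copy of its modes per regulated output. Local bounds on the order of nonlinear regulators were studied in [7], [8]. Obstructions to finite-dimensional regulation were found in [9] for unstructured perturbations and in [10] for time-varying plants. The semi-global designs in [11], [12] do use only a model of the input, but they are nonlinear, since they saturate a high-gain observer to suppress peaking [13]. These works leave open whether a linear tracker needs the intermediate models, and how many copies of them a network needs.

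We answer both questions. Write $n_{\max}=\max_s n_s$. Our contributions are as follows.

First, for every choice of modes we construct quadratic agents for which any linear time-invariant tracker that works on the unit cube has order at least $(N-1)n_r+n_{\max}$. If the trackers do not communicate, the order is at least $Nn_{\max}$. The internal model principle gives only $Nn_r$, and the gap can be arbitrarily large. A variant shows that, for these trackers, the polynomial assumption of [1] cannot be dropped for any intermediate state.

Second, under the assumptions of [1], we show that $n_{\max}$ states per agent always suffice. This saves a factor of up to $r$.

Third, we show that one model of the intermediate states can serve the whole network. All agents but one feed back only two tracking errors through a model of their input. This design meets the lower bound exactly when some node is adjacent to all others, and within $(r-1)(N-2)$ states on every connected graph.

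Section II formulates the problem and Section III sets up the design. Section IV proves the bounds, Section V gives two examples, and Section VI concludes.

## II. PRELIMINARY AND FORMULATION

### A. Mathematical Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the $i$th unit vector of $\mathbb R^N$, and $\bar{\mathbb Q}_R$ for the cube $[-R,R]^n$ of the appropriate dimension. The symbol $x_{[s]i}$ stands for $(x_{1i},\dots,x_{si})$, and $\lambda$ is the Laplace variable.

Let $\mu(t)$ solve an autonomous differential equation on a compact invariant set $\mathbb M$, and let $\mathcal K$ be a compact neighborhood of the origin. A system driven by $\mu$, with state $\zeta$, is *exponentially stable (ES) on $\mathcal K$* if there are $K,a>0$ such that
$$\|\zeta(t)\|\le Ke^{-at}\|\zeta(0)\|\quad\text{for all }\zeta(0)\in\mathcal K,\ \mu(0)\in\mathbb M,\ t\ge0 .$$
The next lemma is a version of standard semi-global tools [14].

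**Lemma 1.** Let $\Phi(\zeta,\vartheta,\mu)$ and $\Upsilon(\zeta,\vartheta,\mu)$ be $C^1$ and vanish at $(\zeta,\vartheta)=0$. Suppose that $\dot\zeta=\Phi(\zeta,0,\mu)$ is ES on $\mathcal K$.

a) For each $\rho>0$ there are $\delta,K',a'>0$ with the following property. If $\vartheta$ is a continuous input with $\sup\|\vartheta\|\le\rho$ and $\int_0^\infty\|\vartheta\|\le\delta$, then every solution of $\dot\zeta=\Phi(\zeta,\vartheta,\mu)$ starting in $\mathcal K$ satisfies
$$\|\zeta(t)\|\le K'e^{-a't}\|\zeta(0)\|+K'\int_0^te^{-a'(t-t')}\|\vartheta(t')\|\,dt' .$$

b) If $\Lambda$ is Hurwitz and $\mathcal K'$ is a compact neighborhood of the origin, then
$$\dot\zeta=\Phi(\zeta,\vartheta,\mu),\qquad\dot\vartheta=L\Lambda\vartheta+\Upsilon(\zeta,\vartheta,\mu)$$
is ES on $\mathcal K\times\mathcal K'$ for all large $L$.

*Proof:* Let the set of initial states contain the ball of radius $\rho_0$ and lie in the ball of radius $\rho_1$. Put $\kappa=\rho_0/(4\rho_1)\le1/4$, and fix $T>0$ with $Ke^{-aT}\le\kappa$. Let $\zeta^0$ be the solution with $\vartheta=0$ and $\zeta^0(0)=\zeta(0)$. While $(\zeta,\vartheta)$ stays in a prescribed bounded set, Gronwall's inequality gives
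$$\|\zeta(t)-\zeta^0(t)\|\le c\int_0^t\|\vartheta\|,\qquad t\le T,\tag{1}$$
where $c$ depends only on that set and on $T$.

For a), prescribe $\|\zeta\|\le K\rho_1+1$ and $\|\vartheta\|\le\rho$, and take $c\delta<\min\{1,\rho_0/2\}$. By (1), the solution stays in this set on $[0,T]$. Moreover $\|\zeta(T)\|\le\kappa\|\zeta(0)\|+c\int_0^T\|\vartheta\|$, so $\zeta(T)\in\mathcal K$. Repeating this on successive intervals of length $T$ proves a).

For b), let $X=(\zeta,\vartheta)$ and $\|e^{\Lambda t}\|\le K_1e^{-a_1t}$. While $t\le T$ and $\|X(t)\|\le(K+K_1+1)\|X(0)\|$, variation of constants gives
$$\|\vartheta(t)\|\le\big(K_1e^{-a_1Lt}+O(1/L)\big)\|X(0)\| .$$
Then (1) gives $\|\zeta-\zeta^0\|=O(1/L)\|X(0)\|$, uniformly in the initial data. For large $L$, the assumed bound therefore persists on $[0,T]$, and $\|X(T)\|\le2\kappa\|X(0)\|$. Thus $X(T)$ lies in the initial set and has at most half the initial norm. Iteration proves b). $\blacksquare$

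### B. Problem Statement

Let $N\ge2$ and $r\ge2$. Agent $i\in\{1,\dots,N\}$ obeys
$$\begin{aligned}\dot z_i&=f_{0i}(z_i,x_{1i},v,w),\\ \dot x_{si}&=f_{si}(z_i,x_{[s]i},v,w)+x_{(s+1)i},\qquad s=1,\dots,r,\end{aligned}\tag{2}$$
with scalar states $x_{si}$, input $u_i=x_{(r+1)i}$ and output $y_i=x_{1i}$. We call $x_{2i},\dots,x_{ri}$ the *intermediate states*. The functions $f_{si}$ are smooth and vanish when the states and $v$ do. The constant parameter $w$ lies in a compact set $\mathbb W$. The disturbance satisfies $\dot v=Sv$ with $v(0)$ in a compact set $\mathbb V_0$.

Agent $i$ has a cost $J_i(y_i,y_{-i})$, whose derivative in $y_i$ is $\nabla_iJ_i$. It communicates over an undirected graph $\mathcal G$ with weights $a_{ij}$.

**Assumption 1.** The graph $\mathcal G$ is connected. Each $J_i$ is $C^1$ and convex in $y_i$. The map $y\mapsto(\nabla_iJ_i(y))_{i}$ is Lipschitz and strongly monotone.

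The game then has a unique NE $p^*$. We retain the generator of [1],
$$\dot{\mathbf p}_i=-\gamma_1\Big(\nabla_iJ_i(\mathbf p_i)\mathbf e_i+\gamma_2\sum_ja_{ij}(\mathbf p_i-\mathbf p_j)\Big),\qquad p_i=\mathbf e_i^\top\mathbf p_i .\tag{3}$$
By [2, Theorem 2] and [1, Lemma 1], for a fixed sufficiently large $\gamma_2$ there is $\beta_0>0$ such that, for all $\gamma_1>0$,
$$\|\mathbf p(t)-1_N\otimes p^*\|\le e^{-\beta_0\gamma_1t}\|\mathbf p(0)-1_N\otimes p^*\| .\tag{4}$$

Let $x$, $u$ and $p$ collect the states $x_{[r]i}$, the inputs and the references. A *linear tracker* is a system with constant matrices,
$$\dot\varrho=A\varrho+Bx+Ep,\qquad u=C\varrho+Dx+E'p .\tag{5}$$
Its *order* is $\dim\varrho$; the states of (3) are not counted. It is *distributed* if $\varrho=(\varrho_1,\dots,\varrho_N)$ and the equations for $\dot\varrho_i$ and $u_i$ involve $(x_{[r]j},\varrho_j,p_j)$ only for $j=i$ and for neighbors $j$ of $i$. It is *local* if they involve only $j=i$.

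**Problem 1.** Given $R>0$, find $\gamma_1$ and a linear tracker such that, for all $w\in\mathbb W$, all $v(0)\in\mathbb V_0$ and all initial states of (2), (3), (5) in $\bar{\mathbb Q}_R$,

a) the closed-loop solution exists and is bounded on $[0,\infty)$;

b) $y(t)\to p^*$.

**Remark 1.** This is Problem 1 of [1] for a class of controllers containing the one proposed there. As in [1], the gains are chosen offline and may depend on $R$ and on the problem data. Neither Lyapunov stability nor a convergence rate is required.

## III. GENERAL FRAMEWORK

### A. Steady States and Internal Models

**Assumption 2.** The eigenvalues of $S$ are semisimple and lie on the imaginary axis.

Hence $\mu=(v,w)$ evolves in a compact invariant set $\mathbb M\supset\mathbb V_0\times\mathbb W$.

**Assumption 3.** For each $i$ there is a smooth $\mathbf z_i^\star(\mu)$ with $(\partial\mathbf z_i^\star/\partial v)Sv=f_{0i}(\mathbf z_i^\star,p_i^*,\mu)$. There are also a proper, positive definite $C^2$ function $V_i$ and $\alpha>0$ such that, for all $\bar z$ and all $\mu\in\mathbb M$,
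$$\frac{\partial V_i}{\partial\bar z}(\bar z)\big[f_{0i}(\bar z+\mathbf z_i^\star,p_i^*,\mu)-f_{0i}(\mathbf z_i^\star,p_i^*,\mu)\big]\le-\alpha\|\bar z\|^2 .$$

Define the steady states by $\mathbf x_{1i}^\star=p_i^*$ and
$$\mathbf x_{(s+1)i}^\star=(\partial\mathbf x_{si}^\star/\partial v)Sv-f_{si}(\mathbf z_i^\star,\mathbf x_{[s]i}^\star,\mu).$$
The last of them, $\mathbf x^\star_{(r+1)i}$, is the steady-state input.

Fix real monic polynomials $P_1,\dots,P_r$ with simple roots, all on the imaginary axis. Put $n_s=\deg P_s\ge0$ and $n_{\max}=\max_{1\le s\le r}n_s$.

**Assumption 4.** Along every trajectory in $\mathbb M$, $P_s(d/dt)\,\mathbf x_{(s+1)i}^\star=0$ for all $s$ and $i$.

Assumptions 1–6 of [1] imply Assumptions 1–4 above, with $P_s$ the least common multiple of the agents' polynomials in [1]. When the agents have the same polynomials, the tracker of [1] has order $N\sum_sn_s$.

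Choose a controllable single-input pair $(M_s,G_s)$ such that $M_s$ has characteristic polynomial $(\lambda+1)^{n_s}$. Choose $\Psi_s$ so that $M_s+G_s\Psi_s$ has characteristic polynomial $P_s$. Then
$$H_s(\lambda):=1-\Psi_s(\lambda I-M_s)^{-1}G_s=\frac{P_s(\lambda)}{(\lambda+1)^{n_s}} .$$
There is no cancellation, so $(\Psi_s,M_s+G_s\Psi_s)$ is observable. Every solution of $P_s(d/dt)\phi=0$ is therefore $\Psi_s\theta$ for a unique solution of $\dot\theta=(M_s+G_s\Psi_s)\theta$. Let $\theta_{si}$ correspond to $\phi=\mathbf x^\star_{(s+1)i}$. It is bounded uniformly over $\mathbb M$.

### B. Augmented System

For the analysis only, we equip every agent with the internal models of [1], [4]:
$$\dot\eta_{si}=M_s\eta_{si}+G_sx_{(s+1)i},\qquad\bar x_{(s+1)i}=x_{(s+1)i}-\Psi_s\eta_{si},\qquad s=1,\dots,r.\tag{6}$$
The transfer function from $x_{(s+1)i}$ to $\bar x_{(s+1)i}$ is $H_s$. Put
$$\bar z_i=z_i-\mathbf z_i^\star,\qquad\tilde x_{si}=x_{si}-\mathbf x_{si}^\star,\qquad\chi_{si}=\eta_{si}-\theta_{si}-G_s\tilde x_{si},$$
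and write $\bar x_{1i}=\tilde x_{1i}$ and $\bar u_i=\bar x_{(r+1)i}$. Let $g_{si}$ be $f_{si}$ minus its steady-state value. Then
$$\begin{aligned}\dot{\tilde x}_{si}&=g_{si}+\tilde x_{(s+1)i},\\ \dot\chi_{si}&=M_s\chi_{si}+M_sG_s\tilde x_{si}-G_sg_{si},\\ \tilde x_{(s+1)i}&=\bar x_{(s+1)i}+\Psi_s(\chi_{si}+G_s\tilde x_{si}).\end{aligned}$$
By the last identity, $\tilde x_{si}$ is linear in $(\bar x_{[s]i},\chi_{[s-1]i})$. We obtain
$$\begin{aligned}\dot{\bar z}_i&=g_{0i}(\bar z_i,\bar x_{1i},\mu),\\ \dot\chi_{si}&=M_s\chi_{si}+\kappa_{si}(\bar z_i,\bar x_{[s]i},\chi_{[s-1]i},\mu),\\ \dot{\bar x}_{si}&=h_{si}(\bar z_i,\bar x_{[s]i},\chi_{[s]i},\mu)+\bar x_{(s+1)i},\end{aligned}\tag{7}$$
where $g_{0i},\kappa_{si},h_{si}$ are smooth and vanish at the zero state.

The system $\dot{\bar z}_i=g_{0i}(\bar z_i,0,\mu)$ is ES on every cube. Indeed, each sublevel set of $V_i$ is invariant, and on it $V_i\le c\|\bar z_i\|^2$ and $\|g_{0i}\|\le c\|\bar z_i\|$ for some $c$. The latter bound gives $\|\bar z_i(t)\|\ge e^{-ct}\|\bar z_i(0)\|$, whence
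$$V_i(\bar z_i(0))\ge\alpha\int_0^\infty\|\bar z_i\|^2\ge\frac{\alpha}{2c}\|\bar z_i(0)\|^2 .$$
So $V_i$ is comparable to $\|\bar z_i\|^2$ on that set and decays exponentially.

The next lemma lets one agent stabilize another system through its output. We omit the agent index.

**Lemma 2.** Consider the $(\chi,\bar x)$-equations of one agent in (7), together with a smooth system $\dot\zeta=\Phi(\zeta,\bar x_1,\mu)$ whose state contains $\bar z$ and which satisfies $\Phi(0,0,\mu)=0$. Suppose that $\dot\zeta=\Phi(\zeta,-\ell\zeta,\mu)$ is ES on $\bar{\mathbb Q}_{\bar R}$ for some row vector $\ell$. Let $\Gamma$ be a constant vector. Then there are $c_2,\dots,c_r,b>0$ such that, with
$$\vartheta=\ell\zeta+\bar x_1+\sum_{s=2}^rc_s\bar x_s,\qquad\bar u=-b\vartheta,\qquad\dot\zeta=\Phi(\zeta,\bar x_1,\mu)+\Gamma\vartheta,$$
the whole system is ES on $\bar{\mathbb Q}_{\bar R}$.

*Proof:* Put $c_1=1$, $\vartheta_0=\ell\zeta$ and $\vartheta_s=\vartheta_{s-1}+c_s\bar x_s$. Let $\Sigma_s$ be the system with state $(\zeta,\chi_{[s]},\bar x_{[s]})$ obtained by setting $\bar x_{s+1}=-\vartheta_s/c_{s+1}$. Include the term $\Gamma\vartheta_r$ only in $\Sigma_r$. By hypothesis, $\Sigma_0$ is ES on $\bar{\mathbb Q}_{\bar R}$.

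Suppose that $\Sigma_{s-1}$ is ES on $\bar{\mathbb Q}_{\bar R}$. In $\Sigma_s$, use $\vartheta_s$ as a coordinate in place of $\bar x_s$. Then
$$\dot\vartheta_s=-(c_s/c_{s+1})\vartheta_s+\Upsilon_s .$$
The function $\Upsilon_s$, the other equations and the range of $\vartheta_s(0)$ do not depend on $c_{s+1}$. At $\vartheta_s=0$, the other equations consist of $\Sigma_{s-1}$ driving the Hurwitz $\chi_s$-equation. This cascade is ES on $\bar{\mathbb Q}_{\bar R}$ by variation of constants. By Lemma 1b), $\Sigma_s$ is ES on $\bar{\mathbb Q}_{\bar R}$ for small $c_{s+1}>0$. At $s=r$, take $b=1/c_{r+1}$. $\blacksquare$

### C. A Tracker with a Shared Internal Model

Take a rooted spanning tree of $\mathcal G$. Number the nodes so that the root is $N$ and every $i<N$ has a parent $\pi(i)>i$. Call a node a *relay* if it is neither the root nor a leaf. Choose the tree with the fewest relays, and denote their number by $\tau(\mathcal G)$. Then $\tau(\mathcal G)\le N-2$, and $\tau(\mathcal G)=0$ exactly when some node is adjacent to all others.

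Given scalar signals $\alpha_1,\dots,\alpha_N$, let each relay $i$ run
$$\dot q_i=-Lq_i+L\sum_{j:\,\pi(j)=i}(\alpha_j+q_j),\tag{8}$$
where $q_j=0$ for leaves. The root forms the approximate sum
$$\mathcal S_L[\alpha_j]=\alpha_N+\sum_{j:\,\pi(j)=N}(\alpha_j+q_j).$$

With the tracking errors $e_i=y_i-p_i$, our tracker is
$$\begin{aligned}u_i&=-b_iH_r^{-1}\big(k_ie_i-k_{\pi(i)}e_{\pi(i)}\big),\qquad i<N,\\ u_N&=-b_NH_r^{-1}\Big(k_Ne_N+\sum_{s=2}^rH_{s-1}\,\mathcal S_L[c_{sj}x_{sj}]\Big).\end{aligned}\tag{9}$$
Each agent $i<N$ realizes $H_r^{-1}$ in observer canonical form, with $n_r$ states. At the root, the proper functions $H_r^{-1}$ and $H_{s-1}H_r^{-1}$ have the common denominator $P_r(\lambda)(\lambda+1)^{n_{\max}-n_r}$. One observer canonical form with $n_{\max}$ states realizes them all. Each relay also has $r-1$ states of the form (8). Hence (9) is distributed and has order
$$(N-1)n_r+n_{\max}+(r-1)\tau(\mathcal G).\tag{10}$$

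**Remark 2.** Only the root applies intermediate states to its input, and the other agents obtain damping through the motion of their parents. For linear plants, the related idea of applying static feedback at all stations but one goes back to Corfmat and Morse [15].

## IV. MAIN RESULTS

We first construct the agents for the lower bound. Let the exosystem have an independent block for each pair $(s,i)$, given by the companion matrix of $P_s$. Let $d_{si}$ be the first entry of this block, so that it ranges over the solutions of $P_s(d/dt)d_{si}=0$. Put $d_{si}=0$ if $s=0$ or $n_s=0$. With $\xi_{si}=x_{si}-d_{(s-1)i}$ for $s=1,\dots,r+1$, define
$$\dot z_i=-z_i,\qquad\dot\xi_{1i}=\xi_{2i},\qquad\dot\xi_{si}=w_{si}\xi_{si}^2+\xi_{(s+1)i},\quad s=2,\dots,r.\tag{11}$$
The $w_{si}$ range independently over $[-1,1]$, and $\mathbb V_0$ is any compact neighborhood of the origin.

This is (2) with $f_{1i}=-d_{1i}$ and
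$$f_{si}=w_{si}(x_{si}-d_{(s-1)i})^2+\dot d_{(s-1)i}-d_{si},\qquad s\ge2.$$
Here $\mathbf z_i^\star=0$ and $\mathbf x_{(s+1)i}^\star=d_{si}$. Assumptions 2–4 hold, and so do Assumptions 3–6 of [1].

**Theorem 1.** Let Assumption 1 hold and let $R\ge1$.

a) Every linear tracker that solves Problem 1 for (11), distributed or not, has order at least $(N-1)n_r+n_{\max}$.

b) If it is local, its order is at least $Nn_{\max}$.

c) Fix $s\in\{1,\dots,r-1\}$, and replace $d_{s1}$ by $\exp(v')-1$, where $v'$ is the first entry of an exosystem block $\ddot v'=-v'$. Then no linear tracker solves Problem 1. This includes the case $P_r=1$, in which all steady-state inputs are zero.

*Proof:* Suppose that (5) has order $\nu$ and solves Problem 1. Let $B_{si}$ and $D_{si}$ be the columns of $B$ and $D$ that multiply $x_{si}$. In all the experiments below, the tracker and the generator start at zero, so $p(t)$ is the same in each.

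*Step 1: Every intermediate state affects the input.* We claim that
$$C(\lambda I-A)^{-1}B_{si}+D_{si}\not\equiv0\qquad\text{for all }i\text{ and }2\le s\le r.\tag{12}$$
Suppose that this fails for some $(s,i)$. Replacing $B_{si}$ and $D_{si}$ by zero then changes neither $u$ nor the plant trajectories, so these remain bounded.

Take $v=0$, and set every parameter except $w_{si}$ to zero. For $|a|\le R$, run two experiments, indexed by $\pm$:
$$w_{si}=\pm1,\qquad x_{(s-1)i}(0)=\pm a,\qquad x_{si}(0)=\pm R .$$
All other initial states are zero. Let $Y$, $X$ and $U$ be half the differences of $x_{(s-1)i}$, $x_{si}$ and $x_{(s+1)i}$ between the two experiments. They are bounded, $Y(0)=a$, $X(0)=R$, and
$$\dot Y=X,\qquad\dot X=\tfrac12\big[(x_{si}^+)^2+(x_{si}^-)^2\big]+U\ \ge\ X^2+U .\tag{13}$$

The tracker and all remaining plant states form a linear time-invariant system with inputs $x_{(s-1)i}$ and $p$, and output $x_{(s+1)i}$. Thus $U$ is the zero-state response to $Y$ of a proper rational transfer function that does not depend on $a$. Write this function as $-\lambda^2c(\lambda)$, so that $c(\lambda)\to0$ as $\lambda\to\infty$.

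For bounded $g$ and $\lambda>0$, put $\langle g\rangle=\lambda\int_0^\infty e^{-\lambda t}g(t)\,dt$. The identity $\langle U\rangle=-\lambda^2c\,\langle Y\rangle$ holds for large $\lambda$. Since $U$ and $Y$ are bounded, it extends analytically to every $\lambda>0$ that is not a pole of $c$.

Let $m=\langle X\rangle$. Integration by parts gives $\langle Y\rangle=a+m/\lambda$ and $\langle\dot X\rangle=\lambda(m-R)$. Jensen's inequality gives $\langle X^2\rangle\ge m^2$. Averaging (13) therefore yields
$$\lambda R-\lambda^2ca\le\lambda(1+c)m-m^2\le\tfrac14\lambda^2(1+c)^2 .$$
Taking $a=\pm R$, we obtain at every such $\lambda$
$$R\Big(\frac1\lambda+|c(\lambda)|\Big)\le\frac{(1+c(\lambda))^2}{4}.\tag{14}$$
If $|c|<1$ throughout $[1,\infty)$, then (14) at $\lambda=1$ gives $R<1$. Otherwise, since $c$ is rational and vanishes at infinity, some $\lambda\ge1$ has $|c(\lambda)|=1$. There (14) again gives $R<1$. This contradiction proves (12).

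*Step 2: Constraints imposed by regulation.* Take $w=0$ and zero initial states. Fix $(s,i)$ and a root $\omega$ of $P_s$. Compare the experiment $v=0$ with one in which only block $(s,i)$ is excited, chosen so that $d_{si}$ has a nonzero coefficient at $e^{\omega t}$. The differences of all signals are bounded and satisfy (5) and (11) with $p=0$. The output differences tend to zero.

Choose $T_k\to\infty$ along which the means
$$\hat g=\lim_{k\to\infty}\frac1{T_k}\int_0^{T_k}e^{-\omega t}g(t)\,dt$$
exist for all these differences. For bounded $g$, the mean of $\dot g$ is $\omega\hat g$. Since $\hat\xi_{1j}=0$ for every $j$, (11) shows that all the $\hat\xi$ vanish. After division by $\hat d_{si}$, we have $\hat x_{(s+1)i}=1$, while every other entry of $(\hat x,\hat u)$ is zero. Moreover,
$$(\omega I-A)\hat\varrho=B\hat x,\qquad\hat u=C\hat\varrho+D\hat x .$$

For $s=r$, this shows that for every root $\omega$ of $P_r$ and every $i$ there is a complex vector $\varphi_i$ with
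$$(\omega I-A)\varphi_i=0,\qquad C\varphi_i=\mathbf e_i .\tag{15}$$
For $s<r$, it shows that for every root $\omega$ of $P_s$ and every $i$ there is a vector $\varphi$ with
$$(\omega I-A)\varphi=B_{(s+1)i},\qquad C\varphi+D_{(s+1)i}=0 .\tag{16}$$

*Step 3: Counting zeros.* By (15), each root of $P_r$ is an eigenvalue of $A$ with $N$ independent eigenvectors. Hence $\nu\ge Nn_r$.

Now fix $s<r$. By (12), the transfer function from $x_{(s+1)1}$ to some $u_j$ is nonzero. Its product with $\det(\lambda I-A)$ is
$$\Delta(\lambda)=\det\begin{bmatrix}\lambda I-A&-B_{(s+1)1}\\ \mathbf e_j^\top C&\mathbf e_j^\top D_{(s+1)1}\end{bmatrix},$$
which is thus a nonzero polynomial of degree at most $\nu$.

At each root of $P_r$, the kernel of this matrix contains the $N-1$ independent vectors $(\varphi_l,0)$, $l\ne j$. At each root of $P_s$, it contains the vector $(\varphi,1)$ from (16). At a common root, all $N$ vectors are independent. The determinant of a polynomial matrix vanishes to order at least the dimension of the kernel. Therefore
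$$\nu\ge\deg\Delta\ge(N-1)n_r+n_s .$$
Together with $\nu\ge Nn_r$, this proves a).

The argument also applies to a single agent driven by its reference $p_i(t)$, where it gives order at least $n_{\max}$. Summing over the agents proves b).

For c), Step 1 is unchanged because it uses $v=0$. In Step 2, take $v'=\varepsilon\cos t$ with small $\varepsilon>0$. The exponential series shows that $\exp(\varepsilon\cos t)$ has a positive Fourier coefficient at every integer frequency. So (16) holds for $i=1$ at infinitely many $\omega$. The nonzero polynomial $\Delta$ would then have infinitely many zeros. $\blacksquare$

**Remark 3.** Theorem 1 cannot be obtained by linearization. Divide a monic Hurwitz polynomial of degree $n_r+2r-1$ by $\lambda^rP_r$, with quotient $Q_1$ and remainder $Q_2$. The tracker $u_i=-Q_2(P_rQ_1)^{-1}e_i$ has only $n_r+r-1$ states per agent. It regulates (11) globally when $w=0$, and near the steady state for every $w$, whatever $n_1,\dots,n_{r-1}$ are.

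Step 1 uses the averaging and convexity device of Kaplan's blow-up method [16]. Unlike the counterexamples to global output feedback in [17], it concerns linear controllers and a fixed bounded set of initial states.

We next show that the tracker (9) works for every instance.

**Theorem 2.** Let Assumptions 1–4 hold and let $R>0$. Then Problem 1 is solved, for all sufficiently large $\gamma_1$, by a distributed linear tracker of order (10). It is also solved by a local linear tracker of order $Nn_{\max}$.

*Proof:* Choose $\bar R$ so that the initial state of (7) lies in $\bar{\mathbb Q}_{\bar R}$ whenever the plant starts in $\bar{\mathbb Q}_R$, $\mu(0)\in\mathbb M$ and $\|\eta_{si}(0)\|\le1$. This choice involves no gains.

*Step 1: Stabilize (7) one agent at a time.* Let
$$\sigma_m=\sum_{j\le m}\sum_{s=2}^rc_{sj}\bar x_{sj},\qquad\sigma_0=0.$$
Let $\Pi_m$ consist of the systems (7) for $i\le m$ under the feedback
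$$\bar u_i=\begin{cases}-b_i\big(k_i\bar x_{1i}-k_{\pi(i)}\bar x_{1\pi(i)}\big)&\text{if }i<N\text{ and }\pi(i)\le m,\\ -b_i\big(k_i\bar x_{1i}+\sigma_m\big)&\text{otherwise.}\end{cases}$$
We choose the gains of agent $m$ so that $\Pi_m$ is ES on $\bar{\mathbb Q}_{\bar R}$, given that $\Pi_{m-1}$ is. The system $\Pi_0$ is empty.

Let $Z$ be the state of $\Pi_{m-1}$, and put $\zeta=(Z,\bar z_m)$. In the feedback of $\Pi_{m-1}$, replace $\sigma_{m-1}$ by $-k_m\bar x_{1m}$. Together with the $\bar z_m$-equation, this defines a system $\dot\zeta=\Phi(\zeta,\bar x_{1m},\mu)$. When $\bar x_{1m}=-\sigma_{m-1}/k_m$, it is the original $\Pi_{m-1}$ driving
$$\dot{\bar z}_m=g_{0m}(\bar z_m,-\sigma_{m-1}/k_m,\mu).$$
We have $|\sigma_{m-1}(t)|\le Ke^{-at}\|Z(0)\|$ with $K,a$ independent of $k_m$. By Lemma 1a), this cascade is ES on $\bar{\mathbb Q}_{\bar R}$ for large $k_m$. Fix such a $k_m$.

Apply Lemma 2 with $\ell\zeta=\sigma_{m-1}/k_m$, and set $c_{sm}=k_mc_s$ and $b_m=b/k_m$. Then
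$$\sigma_m=-k_m\bar x_{1m}+k_m\vartheta .$$
In $\Pi_m$, the children of $m$ use $-k_m\bar x_{1m}$, as they do in $\Phi$. The agents $i<m$ with $\pi(i)>m$ use $\sigma_m$ instead, which adds $-b_ik_m\vartheta$ to $\dot{\bar x}_{ri}$. These terms have the form $\Gamma\vartheta$, where $\Gamma$ involves only gains already fixed, and we use this $\Gamma$ in Lemma 2. Finally, $\bar u_m=-b\vartheta$. So the closed loop of Lemma 2 is exactly $\Pi_m$, and the induction is complete.

*Step 2: Insert the relays.* Let $\alpha_j=\sum_{s=2}^rc_{sj}\bar x_{sj}$. In $\Pi_N$, replace $\sigma_N$ by $\mathcal S_L[\alpha_j]$. For a relay $i$, let $q_i^0$ be the sum of the $\alpha_j$ over its strict descendants, and put $\vartheta_i=q_i-q_i^0$. Put $\vartheta_j=0$ for leaves. By (8),
$$\dot\vartheta_i=-L\vartheta_i+L\sum_{j:\,\pi(j)=i}\vartheta_j-\dot q_i^0,\qquad\mathcal S_L[\alpha_j]=\sigma_N+\sum_{j:\,\pi(j)=N}\vartheta_j .$$
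The matrix multiplying $L$ is triangular with diagonal entries $-1$. Each $\dot q_i^0$ is a smooth function of the state and $\mu$ that vanishes at the zero state and does not involve $L$. By Lemma 1b), we may fix $L$ so that the loop is ES on a set containing all states with (7) in $\bar{\mathbb Q}_{\bar R}$ and $q=0$.

Now replace each $\bar x_{1i}$ in the feedback by $e_i=\bar x_{1i}-(p_i-p_i^*)$. The filters (6), the relays and this feedback form a linear tracker $\mathcal T_0$. Its closed loop is the ES system just obtained, with $p-p^*$ as an additive input.

*Step 3: Pass to the small realization.* Let $\mathcal T$ be the realization of (9) described in Section III-C. Scalar transfer functions commute, so $\mathcal T$ and $\mathcal T_0$ have the same transfer matrix from $(x,p)$ to $u$.

The state matrix of $\mathcal T$ consists of mutually decoupled canonical blocks and a Hurwitz relay block feeding the root block. Its minimal polynomial therefore divides the product of $P_r$ and a Hurwitz polynomial. Hence the free response of $\mathcal T$ is $\phi+\psi$, where $P_r(d/dt)\phi=0$, $\psi$ decays exponentially, and both are linear in $\varrho(0)$.

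By Section III-A, $\phi$ is the free response of $\mathcal T_0$ from suitable states $\eta_{ri}(0)$, linear in $\varrho(0)$, with all its other states zero. So the plant moves under $\mathcal T$ exactly as it does under $\mathcal T_0$ with $\psi$ added to the plant input.

Apply Lemma 1a) to the loop of Step 2, with input $(p-p^*,\psi)$. By (4), $p-p^*$ is bounded independently of $\gamma_1$, and its $L^1$ norm is $O(1/\gamma_1)$. There is thus $\varepsilon>0$ such that, for $\|\varrho(0)\|\le\varepsilon$ and all large $\gamma_1$, we have $\|\eta_{ri}(0)\|\le1$ and the lemma applies. It follows that $z$, $x$ and $u$ are bounded and that $y\to p^*$.

The relay states of $\mathcal T$ are stable filters of bounded signals. Each canonical block is observable and has bounded inputs and output, so its state is bounded too. Finally, multiply $\varrho$ by a constant so large that $\bar{\mathbb Q}_R$ in the new coordinates lies in the ball $\|\varrho\|\le\varepsilon$ of the old ones. This preserves the order and the communication pattern, and proves the first assertion.

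The proof used the game only through (4). It therefore applies to each agent separately, regarded as a tree with one node. This gives local trackers with $n_{\max}$ states each. $\blacksquare$

Fix $\mathcal G$ and $P_1,\dots,P_r$. Let $\nu_{\rm loc}$ be the least integer such that Problem 1 has a local solution of at most that order for every instance satisfying Assumptions 1–4 and every $R$. Define $\nu_{\mathcal G}$ in the same way for distributed trackers. Theorems 1 and 2 together give the following result.

**Theorem 3.** For $N\ge2$, $r\ge2$ and every connected graph $\mathcal G$,
$$\nu_{\rm loc}=Nn_{\max},\qquad0\le\nu_{\mathcal G}-\big[(N-1)n_r+n_{\max}\big]\le(r-1)\tau(\mathcal G).$$
In particular, $\nu_{\mathcal G}=(N-1)n_r+n_{\max}$ if some node is adjacent to all others.

**Remark 4.** Some dependence on the graph is unavoidable. Let $n_r=0<n_s$, and consider a distributed solution for (11) with $R\ge1$. If $B_{(s+1)i}\ne0$, an agent within distance one of $i$ has a tracker state. Otherwise (12) gives $D_{(s+1)i}\ne0$, and (16) forces a tracker state within distance two of $i$. On a path, therefore, $\nu_{\mathcal G}\ge N/5$, whereas $\nu_{\mathcal G}=n_{\max}$ on a star.

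## V. EXAMPLE

Consider first the four agents of [1, Section V]:
$$\begin{aligned}\dot z_i&=g_{1i}z_i+x_{1i}+g_{2i}v_1,\\ \dot x_{1i}&=g_{3i}z_ix_{1i}+g_{4i}v_2+x_{2i},\\ \dot x_{2i}&=g_{5i}z_i^2x_{1i}+g_{6i}x_{1i}x_{2i}+u_i .\end{aligned}$$
Here $g_{1i},\dots,g_{6i}$ denote uncertain constants with $g_{1i}<0$, and $\dot v_1=v_2$, $\dot v_2=-v_1$. We have $P_1=\lambda(\lambda^2+1)$ and $P_2=P_1(\lambda^2+4)$. The tracker of [1] has $32$ states. By Theorem 2, the local trackers
$$u_i=-\frac{b_i}{P_2(\lambda)}\Big[k_i(\lambda+1)^5e_i+c_{2i}(\lambda+1)^2P_1(\lambda)x_{2i}\Big]$$
solve the problem with $20$ states.

This is optimal provided that $\mathbb V_0\ne\{0\}$, every $p_i^*\ne0$, and each $g_{5i}$ can be varied alone at a point of $\mathbb W$ with $g_{2i}\ne0$. To see this, compare two experiments with $v\ne0$ that differ only in $g_{5i}$, and take means as in Step 2 of Theorem 1. In both, $y\to p^*$ and $z_j-\mathbf z_j^\star\to0$, so the means of $x$ agree. The means of $u$ differ only in entry $i$, by a nonzero multiple of the mean of $(\mathbf z_i^\star)^2$. Since $\mathbf z_i^\star$ is a nonzero constant plus a nonzero sinusoid, its square contains all five modes of $P_2$. Thus (15) holds, and the order is at least $20$.

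Next consider (11) with $N=4$ and $r=2$ on a star. Let $d_{1i}$ consist of five sinusoids and let $d_{2i}$ be constant, so that $n_1=10$ and $n_2=1$. The internal model principle requires $4$ states, and the design of [1] uses $44$. For every $R\ge1$, the least order is exactly $40$ for local linear trackers and exactly $13$ for distributed ones.

## VI. CONCLUSION

In the worst case, a linear time-invariant tracker for semi-global NE seeking must model the intermediate steady states as well as the steady-state input. These models can share their states, and one copy can serve the entire network. This gives the exact worst-case order for local trackers, and for distributed trackers on graphs with a node adjacent to all others. On other connected graphs, the order is determined only up to $(r-1)\tau(\mathcal G)$ relay states. The gains of the shared design are chosen one agent after another and may be very large; how large they must be remains open.
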